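# The Worst-Case Cost of Exclusion Regions in UWB Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In an ultra-wide band (UWB) network, the rate of a link is linear in its signal-to-noise ratio (SNR). For this model, Radunović and Le Boudec proposed a medium access rule: silence a disc around each active receiver, let the other links transmit, and adapt rates to the interference. We determine how far this rule can be from optimal. We consider $n$ senders of equal power in the plane, with path loss exponent above 2. As in their scheduler, each slot is a maximal conflict-free set of links. We choose the slots and their lengths optimally.

We find the following worst-case losses in rate. (1) A radius that depends only on power loses a factor $\Theta(n)$. (2) Radii tailored to each link, but chosen before routes and traffic, lose between $\Omega(n^{1/2})$ and $O(n^{1/2}\log n)$. (3) Radii chosen with complete knowledge of the network and the traffic still lose $\Omega(n^{1/3})$. This is tight up to a factor $O(\log^3 n)$ for networks of bounded SNR and degree in general position. (4) For bounded SNR and degree, adding a tuned disc around each *sender* reduces the loss to $O(\log^4 n)$.

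## I. INTRODUCTION

### A. Goals

Radunović and Le Boudec [10] study joint power control, scheduling and routing with linear rates. They prove that on-off power control is optimal. From numerical evidence they draw three further conclusions about medium access (MAC). It should use exclusion regions around receivers. The size of a region should depend only on transmission power. The MAC need not depend on the routing.

Our goal is to find how much can be gained by giving up each of these principles.

### B. Performance Metric

The *rate loss* of a MAC is the factor by which feasible link rates must be scaled down before the MAC can deliver them. The *utility loss* is the factor by which it reduces the best geometric mean of the flow rates. The latter corresponds to proportional fairness, the objective of [10].

### C. Problem Formulation

The scheduler in [10, Section VI] adds links to a slot until the exclusion regions admit no more, and then optimizes slot lengths. We allow it every slot that this procedure can produce, and we ask:

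- **What does a static radius cost?**
- **What does it cost to choose radii before the routes?**
- **Do good radii always exist?**

### D. Our Findings

We assume equal powers and a path loss exponent above 2.

1) *Static Size:* Any common radius fixed in advance has rate loss and utility loss $\Omega(n)$ on some network. Up to a constant, this is no better than activating one link at a time.

2) *Independence of Routing:* Per-link radii computed from all node positions can be forced to have rate loss and utility loss $\Omega(\sqrt n)$. An explicit rule loses $O(\sqrt n\log n)$ on every network, for all routes.

3) *Exclusion Around Receivers:* There is a network, with a fixed load, on which every choice of radii has rate loss $\Omega(n^{1/3})$. For a fixed set of flows, every choice has utility loss $\Omega(n^{1/6})$. Conversely, loss $O(n^{1/3}\log^3n)$ is achievable on networks of bounded SNR and degree in general position. This is our main result.

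4) *Exclusion Around Both Ends:* In [10], receiver-only exclusion is contrasted with 802.11, which also excludes around senders. On networks of bounded SNR and degree, tuned discs at both ends lose only $O(\log^4 n)$.

Our examples use tight clusters and prescribed single-hop routes. For the utility bounds, some links carry many flows. The examples do not contradict the experiments of [10] on random networks, but they show that those conclusions do not extend to all networks.

### E. Organization of This Paper

Section II reviews earlier work. Sections III and IV give the model and common tools. Sections V–VIII prove the four findings in order, and Section IX concludes.

## II. RELATED WORK

Exclusion regions for UWB are developed further in [8], and guard zones are optimized for random networks in [7]. In [12], links are scheduled by interference range, rates are recomputed from the actual interference, and the range is tuned. In [13], a receiver-centered region is adapted to each link. Our third finding limits what such tuning can guarantee under linear rates and maximal slots.

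It is well known that graphs can misrepresent cumulative interference; see, for example, [9]. Our first example uses this familiar effect, and we include it as a baseline.

The closest worst-case theory is that of Halldórsson and Tonoyan [5], [6]. With power control, their conflict graphs lose $O(\log^*\Delta)$ or $O(\log\log\Delta)$, where $\Delta$ measures the diversity of lengths and rates. They prove matching lower bounds, and show that power control is needed for such guarantees. Their lower bounds concern rules that decide each conflict from the two links involved, and a link gets no rate below a threshold. In our third finding, each radius may depend on the entire instance, and any level of interference is tolerated.

Maximal scheduling is analyzed for graphs in [1] and for cumulative interference in [3], where a loss linear in the network size is obtained. These lower bounds fix the constraints and use an unfavorable maximal schedule. Ours hold for the best maximal schedule, and Theorem 3 also holds for the best radii. We know of no earlier lower bound with both properties.

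Our upper bounds borrow length classes and tilings from [4], and random sampling in the style of [2].

## III. ASSUMPTIONS AND MODELING

### A. Notations

A network is a finite set of links between nodes at distinct points of the plane.

- Link $l$ has sender $u_l$, receiver $v_l$ and length $D_l=|u_l-v_l|$.
- $n\ge2$ is the number of distinct senders. If the links are *disjoint*, meaning that no two share a node, then $n$ is the number of links.
- $\gamma>2$ is the path loss exponent.
- The *degree* $d$ is the largest number of links at a node.

Hidden constants depend on $\gamma$, and also on $d$ when a degree bound is assumed. Logarithms are natural.

### B. Physical Network Model

We choose the unit of length so that a signal received at distance 1 equals the noise. A *slot* is a set $S$ of disjoint links, all sending at full power. The rate of $l\in S$, divided by its interference-free rate, is

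$$y_l(S)=\Big(1+\sum_{k\in S\setminus\{l\}}|u_k-v_l|^{-\gamma}\Big)^{-1}.\tag{1}$$

We put $y_l(S)=0$ for $l\notin S$, and call $|u_k-v_l|^{-\gamma}$ a *gain*.

A *load* is a nonzero vector $x\ge0$ of required link rates, in the same units. Let $T^*(x)$ be the least total duration $\sum_S\alpha_S$ subject to $\alpha\ge0$ and $\sum_S\alpha_Sy(S)\ge x$. By [10, Theorem 1], allowing intermediate powers does not reduce $T^*$.

A network is *low-SNR* if $D_l\ge1$ for all $l$. If instead the interference-free SNRs are at most $\xi>1$, multiplying the noise by $\xi$ gives a low-SNR network and changes each rate by a factor of at most $\xi$. Thus our upper bounds for low-SNR networks extend to bounded SNR, at the cost of a factor $\xi$.

A network is in *general position* if no receiver is equidistant from two distinct senders.

### C. MAC Layer

Each link has a radius $\rho_l\in[0,\infty]$. Its *disc* is the closed disc of that radius around $v_l$. Two distinct links *conflict* if they share a node, or if the disc of one contains the sender of the other.

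*Definition 1:* Let $L$ be the set of links that carry traffic. A slot is *admissible* if it is a maximal conflict-free subset of $L$.

Maximality expresses that links which are not excluded do transmit. Without it, zero radii would permit every schedule, and the regions would play no role.

### D. Performance Objectives

*Definition 2:* Let $T_\rho(x)$ be defined like $T^*(x)$, using only slots admissible for $L=\{l:x_l>0\}$. The *rate loss* is $T_\rho(x)/T^*(x)$.

For given flows and routes, the *utility loss* is the best geometric mean of the flow rates, divided by the best one attainable with admissible slots.

An upper bound on rate loss for all loads also bounds utility loss: apply it to the link loads of the proportionally fair allocation.

For lower bounds, we put $w_l$ single-hop flows on link $l$. Let $\bar y_l$ be the time average of $y_l$. Up to a factor independent of the schedule, the geometric mean of the flow rates is then

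$$\prod_l\bar y_l^{\,w_l/\sum_kw_k}.\tag{2}$$

## IV. MATHEMATICAL ANALYSIS OF THE MODEL

### A. A Criterion for Lower Bounds

*Lemma 1:* Consider $n$ disjoint links with given radii, and sets $\emptyset\ne H\subseteq L$. Suppose that $y_l(H)\ge1/2$ for all $l\in H$. Suppose also that, for some $0<\Lambda\le n$, every slot admissible for $L$ satisfies

$$\sum_{l\in H}y_l(S)\le |H|/\Lambda .$$

Then some load on $L$ has rate loss at least $\Lambda/3$, and some set of flows on $L$ has utility loss at least $\Lambda/7$.

*Proof:* Put $x_l=1$ on $H$ and $x_l=1/n$ on $L\setminus H$. Running $H$ for time 2 and the other links one by one gives $T^*(x)\le3$. Summing the demands over $H$ gives $T_\rho(x)\ge\Lambda$.

Now put $w_l=n^2$ on $H$ and $w_l=1$ on $L\setminus H$. The fraction $\theta$ of flows outside $H$ is at most $1/n$. The feasible vector $x/3$ gives (2) the value $n^{-\theta}/3$. With admissible slots, (2) is at most $\Lambda^{-(1-\theta)}$, by the inequality of arithmetic and geometric means on $H$. The ratio is at least $\Lambda n^{-2/n}/3\ge\Lambda/7$. □

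### B. Base Radii

Let $h_l$ be the largest of $1,2,4,\dots$ that does not exceed $\min\{\max\{D_l,1\},n^{1/\gamma}\}$. It takes $O(\log n)$ values. The *base radius* of $l$ is $h_l/8$, and a *base conflict* is a conflict under these radii. Define

$$g_{kl}=(h_l+|u_k-v_l|)^{-\gamma}\le1,\qquad \Phi_l(A)=\sum_{k\in A}g_{kl}.$$

If $|u_k-v_l|>h_l/8$, the gain from $u_k$ to $v_l$ is at most $9^\gamma g_{kl}$. Hence a slot $S$ without base conflicts satisfies

$$y_l(S)\ge\big(1+9^\gamma\Phi_l(S)\big)^{-1},\qquad l\in S.\tag{3}$$

In all upper bounds we scale the load so that $T^*(x)=1$. The loads at any node then sum to at most 1.

*Lemma 2:* There is $\Gamma=O(\log n)$, with $\Gamma\ge1$, such that every such load and every point $p$ satisfy

$$\sum_lx_l\,(h_l+|p-v_l|)^{-\gamma}\le\Gamma.$$

In particular,

$$\sum_lx_lg_{kl}\le\Gamma\quad\text{for every link }k.\tag{4}$$

*Lemma 3:* (a) There is a random set $X$ of links of length at least 1 in which no sender lies within the base radius of a receiver. It contains each link of length at least 1 with probability $\Omega(1/\log n)$.

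(b) The links of a low-SNR network of degree $d$ can be partitioned into $\tau=O(\log^2n)$ classes $C_1,\dots,C_\tau$, each free of base conflicts.

Both lemmas are proved in the Appendix.

## V. STATIC SIZE OF THE EXCLUSION REGION

With equal powers, a radius that depends only on power is common to all links. Strategy 2 of [10] takes $\rho=((\gamma-2)/2)^{1/\gamma}$. Strategies 3 and 4 take $\rho=\infty$ and $\rho=0$.

*Theorem 1:* For every even $n$ and every common radius $\rho\in[0,\infty]$, some low-SNR network of $n$ disjoint links has rate loss and utility loss $\Omega(n)$ for suitable traffic. The radius $\infty$ has rate loss at most $n$ on every network.

*Proof:* A slot has at most $n$ links, so $T_\infty(x)=\sum_lx_l\le nT^*(x)$.

For the lower bound, let $r=\max\{\rho,2\}$ if $\rho$ is finite, and $r=2n^{1/\gamma}$ otherwise. Put $m=\min\{n/2,\lfloor(r/2)^\gamma\rfloor\}$. On a line, place a set $H$ of $m$ links from near $-3r/4$ to near $0$. Place $n-m$ further links from near $2r$ to near $4r$. Here "near" means within $r/10$. Let $L$ contain all links.

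All sender-receiver distances within $H$ lie in $(r/2,r)$, so $y_l(H)\ge1/2$ on $H$. If $m\ge2$, then $\rho\ge r$. An admissible slot therefore contains at most one link of $H$. If $m=n/2$, Lemma 1 applies with $\Lambda=n/2$.

Otherwise $\rho\le r$ and $m\ge(r/2)^\gamma/2$. The links outside $H$ have no conflicts, so they belong to every admissible slot $S$. Hence

$$\sum_{l\in H}y_l(S)\le 2(3r)^\gamma/n\le4\cdot6^\gamma m/n,$$

and Lemma 1 applies with $\Lambda=n/(4\cdot6^\gamma)$. □

## VI. SIZES INDEPENDENT OF THE ROUTING

The designer now knows all positions and assigns a radius to every possible link. Routes and traffic, which determine the load, are chosen afterwards.

*Theorem 2:* (a) For $n=m^2$ with $m\ge2$, there is a low-SNR network of $n$ disjoint links with the following property. For every choice of radii, some load has rate loss at least $\sqrt n/12$, and some set of flows has utility loss at least $\sqrt n/28$.

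(b) Every network has radii whose rate loss is $O(\sqrt n\log n)$ for all loads.

Part (b) allows every ordered pair of nodes to be a link, so it covers all routings at once.

### A. Lower Bound

*Proof of (a):* Place all nodes on a line, with the receivers to the left of the senders and all gains in $[1/(2m),1/m]$. Any set $H$ of at most $m$ links then has $y_l(H)\ge1/2$ on $H$. Number the links by their senders, from left to right. The disc of link $j$ contains exactly the senders $1,\dots,p(j)$, for some $p(j)\ge0$.

Links with $p(j)\ge j$ conflict pairwise. If there are at least $n/2\ge m$ of them, let $L=H$ consist of $m$ such links, and apply Lemma 1 with $\Lambda=m$.

Otherwise let $L=\{j:p(j)<j\}$, so that $|L|\ge n/2$. Associate with $j\in L$ the interval $I_j=\{p(j)+1,\dots,j\}$. Links $i<j$ of $L$ conflict exactly when $i\le p(j)$, that is, when $I_i\cap I_j=\emptyset$. Pairwise intersecting intervals have a common point. Hence every admissible slot is one of the sets $S_t=\{j\in L:t\in I_j\}$.

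Consider the polytope

$$\Big\{z\in[0,1]^L:\ \sum_{j\in S_t}z_j\le\lceil|S_t|/m\rceil\ \text{ for all }t\Big\}.$$

A 0–1 matrix with consecutive ones in each column is totally unimodular, so this polytope has integral vertices [11]. It contains the constant vector $1/m$. Some vertex therefore has at least $m/2$ coordinates equal to 1. Let $H$ consist of $\lceil m/2\rceil$ of them. For an admissible slot $S$ of size $s$,

$$\sum_{l\in H}y_l(S)\le\frac{\lceil s/m\rceil}{1+(s-1)/(2m)}\le2 .$$

Lemma 1 applies with $\Lambda=m/4$. □

### B. Upper Bound

*Proof of (b):* Let $Z$ contain one link for each sender. Then $\Phi_l(S)\le\Phi_l(Z)$ for every slot $S$. Give link $l$ infinite radius if $\Phi_l(Z)>\sqrt n$, and its base radius otherwise.

By (4), $\sum_lx_l\Phi_l(Z)\le\Gamma n$. The links of infinite radius thus have total load at most $\Gamma\sqrt n$, and we serve them one at a time.

For the others, we construct a random set without base conflicts that contains each $l$ with probability $\Omega(x_l/\log n)$. A fair coin selects one of two procedures.

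- *Long links.* Keep each link of the set $X$ of Lemma 3 independently with probability $x_l/4$. Discard kept links that share a node with another kept link. Since the load at a node is at most 1, a kept link survives with probability at least $1/2$.
- *Short links.* Keep each link of length below 1 independently with probability $x_l/(2\cdot3^\gamma\Gamma)$. Discard kept links that have a base conflict with another kept link. Short links have $h_l=1$, and two that conflict have receivers within distance 2. By Lemma 2, those conflicting with a given one have total load at most $3^\gamma\Gamma$. A kept link again survives with probability at least $1/2$.

Remove the links of infinite radius, and extend the rest to an admissible slot. By (3), every link of finite radius in that slot gets rate $\Omega(1/\sqrt n)$. Give each outcome a duration proportional to its probability. A total duration $O(\sqrt n\log n)$ then meets all remaining demands. □

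## VII. FULLY TUNED EXCLUSION REGIONS

A designer who knows the load has more options. To protect a set of links, it can enlarge the disc of an *interferer* until that disc contains a protected sender. It can also use one active link to silence many others. Our example limits both options.

### A. A Network With No Good Radii

*Lemma 4:* Let $c_0=(0,0)$ and $o=(-1,0)$. For every integer $Q\ge1$ and every $E>0$, there are points $c_1,\dots,c_Q$ and $b_1,\dots,b_Q$ such that, for $1\le j\le Q$,

$$2<|o-c_j|<4,\qquad E<|b_j-c_j|<|b_j-c_0|,$$

and $|b_j-c_0|<|b_j-c_i|$ for all $i\notin\{0,j\}$.

*Proof:* Put $t_j=1+j/Q$, $\lambda_j=1/(5-2t_j)>0$ and $\delta=1/(2Q^2)$. For $\varepsilon>0$, let

$$c_j=\big(t_j,\ \varepsilon(5t_j^2-t_j^3)\big),\qquad b_j=\frac{\lambda_j}{2}\big(\delta-t_j^2,\ 1/\varepsilon\big).$$

Expanding gives, for $i,j\ge1$,

$$|b_j-c_i|^2-|b_j-c_0|^2=\lambda_jt_i\big[(t_i-t_j)^2-\delta\big]+\varepsilon^2(5t_i^2-t_i^3)^2 .$$

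This is positive for $i\ne j$, since $(t_i-t_j)^2\ge2\delta$. It is negative for $i=j$ and small $\varepsilon$. As $\varepsilon\to0$, we have $|b_j-c_j|\to\infty$ and $|o-c_j|\to1+t_j\in(2,3]$. □

*Theorem 3:* Let $n=m^3+m$ with $m\ge2$, and let $\kappa=2\cdot4^\gamma$. There are a low-SNR network of $n$ disjoint links in general position, a load and a set of flows, such that every choice of radii has

$$\text{rate loss}\ \ge\frac{m}{4\kappa},\qquad\text{utility loss}\ \ge\frac14\sqrt{\frac m\kappa}.$$

*Proof:* Apply Lemma 4 with $Q=m^2$ and $E=n^{1/\gamma}$, and scale the plane by $(2m)^{1/\gamma}$. Place a group $H$ of $m$ links from near $c_0$ to near $o$. For each $j\ge1$, place a group $G_j$ of $m$ links from near $c_j$ to near $b_j$. Choose the nodes in general position, close enough to these points that the following hold.

1. From a receiver of $H$, all senders of $H$ are closer than all other senders.
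2. From a receiver of $G_j$, the senders of $G_j$ are closest, those of $H$ come next, and all others come last.
3. Gains within $H$ are at most $1/m$. Gains from the groups $G_j$ to receivers of $H$ are at least $1/(\kappa m)$. Gains to receivers of the groups $G_j$ are at most $1/n$.

Let $x_l=1$ for all links. Running $H$ and $\bigcup_jG_j$ for time 2 each gives $T^*(x)\le4$.

Fix any radii. Call $G_j$ *open* if it has a link whose disc contains no sender outside $G_j$, and *closed* otherwise. By property 2, the links of a closed group conflict pairwise. Let $\varphi$ be the fraction of open groups.

We claim that an admissible slot $S$ with at least two links of $H$ meets every open group. Suppose it misses an open group $G_j$. If the disc of some link of $S$ contained a sender of $G_j$, properties 1 and 2 would force it to contain all senders of $H$. That would be a conflict inside $S$. So no such disc contains a sender of $G_j$. The link that makes $G_j$ open can then be added to $S$, contradicting maximality.

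In such a slot, each receiver of $H$ has interference at least $\varphi m/\kappa$. Any other slot has at most one link of $H$. Every admissible slot therefore satisfies

$$\frac1m\sum_{l\in H}y_l(S)\le\max\Big\{\frac1m,\ \frac1{1+\varphi m/\kappa}\Big\}\le\frac{\kappa}{1+\varphi m}.\tag{5}$$

If some group is closed, then $T_\rho(x)\ge m$. Otherwise $\varphi=1$, and (5) gives $T_\rho(x)\ge m/\kappa$. This proves the first bound.

For the second, put $m^2$ flows on each link of $H$ and one flow on every other link. Half of the flows are then on $H$, and the optimum of (2) is at least $1/4$. With admissible slots, the geometric mean of $\bar y_l$ over a closed group is at most $1/m$. By (5), the square of (2) is at most

$$m^{-(1-\varphi)}\frac{\kappa}{1+\varphi m}\le\frac\kappa m,$$

where we used $m^\varphi\le1+\varphi m$. □

*Remark:* With two power levels, the rate loss can be linear. Take $Q=1$ and $E=m^{3/\gamma}$, and multiply the power of $G_1$ by $m^2$. One active link of $G_1$ now causes interference at least $m/\kappa$ at $H$. The same proof gives rate loss at least $m/(4\kappa)$, with only $2m$ links.

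### B. A Matching Upper Bound

*Theorem 4:* For every low-SNR network of degree $d$ in general position, and every load, there are radii with rate loss $O(n^{1/3}\log^3n)$.

The idea is to keep a sparse random sample of links at their base radii. Most other links enlarge their discs until they reach a sampled sender. Activating sampled links then switches those others off.

*Proof:* Let $L$ be the set of loaded links. Put $N=dn\ge|L|$ and $\Lambda=n^{1/3}$. For $l\in L$, define

$$z_l=1+x_l\Phi_l(L),\qquad q_l=\min\{1,z_l/\Lambda\},\qquad\Psi_l=\sum_{k\in L}q_kg_{kl}.$$

Partition $L$ into

$$B=\{l:\Psi_l>\Lambda\},\qquad V=\{l\notin B:z_l\ge\Lambda\},\qquad W=L\setminus(B\cup V).$$

By (4), $\sum_lz_l\le(1+\Gamma)N$ and $\sum_lx_l\Psi_l\le\Gamma\sum_kq_k$. Consequently,

$$\sum_{l\in B}x_l\le\frac{\Gamma(1+\Gamma)N}{\Lambda^2}=O(\Lambda\log^2n).\tag{6}$$

*1) The sample.* Let $R$ contain all of $V$, and each $l\in W$ independently with probability $q_l$.

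For each class $C_t$ of Lemma 3 that meets $V$, build a set $A_t\subseteq R$ as follows. Start with $V\cap C_t$ and scan $W$ in a fixed order. Call the scanned link *eligible* if it has no base conflict with the current set. Add it if it is eligible and lies in $R$.

Let $U_t$ be the set of links of $W\setminus R$ that have no base conflict with the final $A_t$. For $l\in U_t$, let $r_t(l)$ be the distance from $v_l$ to the nearest sender of $A_t$. We claim that some outcome satisfies both

$$\Phi_l(R)\le2\Lambda+3\log N\qquad\text{for all }l\in V,\tag{7}$$

$$\sum_{k\in U_t:\ |u_k-v_l|\le r_t(l)}z_k\le5\Lambda\log N\qquad\text{for all }t\text{ and }l\in U_t.\tag{8}$$

Since $g_{kl}\le1$, we have $\mathbb E\,e^{\Phi_l(R)}\le e^{(e-1)\Psi_l}\le e^{2\Lambda}$ for $l\in V$. By Markov's inequality and a union bound, (7) fails with probability at most $N^{-2}$.

For (8), fix $t$ and a nonempty set of the form $P=\{k\in W:|u_k-v_l|<r\}$, with $l\in W$ and $r>0$. There are at most $N^3$ pairs $(t,P)$. Define

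$$M=\prod_{k\in P\text{ eligible}}e^{q_k}\,\mathbf 1\{k\notin R\}.$$

Eligibility depends only on earlier sampling decisions, and $e^q(1-q)\le1$. Hence $\mathbb EM\le1$. With probability at least $1-N^{-2}$, we have $M\le N^5$ for all pairs $(t,P)$.

If $P\cap A_t=\emptyset$, then no eligible link of $P$ lies in $R$. Every link of $U_t$ is eligible, so $M\le N^5$ implies

$$\sum_{k\in P\cap U_t}q_k\le5\log N.$$

Apply this with $r=r_t(l)$, and recall that $z_k=\Lambda q_k$ on $W$. No link of $U_t$ has its sender at distance exactly $r_t(l)$ from $v_l$, since by general position it would share that sender with a link of $A_t$. This gives (8). As $2N^{-2}<1$, we can fix an outcome satisfying (7) and (8).

*2) The radii.* Links of $B$ get infinite radius, and links of $R$ get their base radius. A link $l\in W\setminus R$ gets the maximum of its base radius and all $r_t(l)$ with $l\in U_t$.

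*3) Serving $B$ and $V$.* We serve $B$ one link at a time, at the cost given by (6).

Each $A_t$ is still conflict-free, because its links kept their base radii. Every link of $L\setminus R$ conflicts with $A_t$: either it has a base conflict with $A_t$, or its disc now contains a sender of $A_t$. Any admissible slot containing $A_t$ is therefore a subset of $R$. By (3) and (7), running such a slot for time $O(\Lambda)$ serves $V\cap C_t$. The total time is $O(\tau\Lambda)$.

*4) Serving $W$.* By (3), it suffices to keep each $l\in W$ active for time $9^\gamma z_l$, in any admissible slots. So we may schedule conflict-free sets and extend them arbitrarily.

The links of $W$ that have their base radius are served class by class, in total time $O(\tau\Lambda)$. Partition the others into sets $W_t\subseteq U_t$ such that $\rho_l=r_t(l)$ on $W_t$.

Within $W_t$, draw an arc $l\to k$ between distinct links if the disc of $l$ contains $u_k$, or if they share a node. Every conflict gives an arc. By (8), the out-neighbors of any link have total $z$-weight at most $F=5\Lambda\log N+2d\Lambda$.

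In any nonempty subset of $W_t$, the sum of $z_lz_k$ over its arcs is at most $F\sum_lz_l$. So some link has in-neighbors of total weight at most $F$, and hence neighbors of total weight at most $2F$.

We now assign to each $l$ a subset of $[0,3F]$ of measure $z_l$, disjoint from those of its neighbors. Remove a link of neighbor weight at most $2F$ and schedule the rest by induction. At least $F\ge z_l$ time remains free for the removed link.

Stretching time by $9^\gamma$ serves $W_t$. Summing over $t$ gives $O(\tau\Lambda\log n)=O(n^{1/3}\log^3n)$. □

## VIII. COMPARISON TO EXCLUSION AROUND BOTH ENDS

Now give each link a second radius $\sigma_l\ge0$. Distinct links $k$ and $l$ also conflict if $|u_k-u_l|<\max\{\sigma_k,\sigma_l\}$. Admissible slots are still the maximal conflict-free sets.

*Theorem 5:* For every low-SNR network of degree $d$ and every load, there are receiver and sender radii with rate loss $O(\log^4n)$.

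We use a standard fact. Suppose points $p_i\ne o$ satisfy $|p_i-p_j|\ge\max\{|p_i-o|,|p_j-o|\}$ for all $i\ne j$. Any two subtend an angle of at least $60^\circ$ at $o$, so there are at most six of them.

*Proof:* Use base radii at the receivers. Let $V_0$ be the set of loaded links, and let

$$V_{i+1}=\{l\in V_i:\ x_l\Phi_l(V_i)>2\Gamma\}.$$

By (4), $|V_{i+1}|\le|V_i|/2$. Thus $O(\log n)$ of these sets are nonempty.

*1) The radii.* Initially all sender radii are unset. We perform one step for each pair $(i,t)$, with $i$ decreasing and $t=1,\dots,\tau$.

In step $(i,t)$, let $A$ be the set of unset links in $V_i\cap C_t$. Skip the step if $A$ is empty. Otherwise set $\sigma_l=0$ on $A$ and start with $A'=A$.

For every other unset loaded link $k$, let $r_k$ be the distance from $u_k$ to the nearest sender of $A$. Scan these links by decreasing $r_k$. If $k$, with sender radius 0, has no conflict with $A'$, add it to $A'$ and set $\sigma_k=r_k$. Call such a link a *guard*. Its *parent* is a link of $A$ whose sender is at distance $r_k$ from $u_k$.

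The set $A'$ stays conflict-free. Senders of $A$ are at distance at least $r_k$ from $u_k$. The sender of an earlier guard $k'$ of this step is at distance at least $r_{k'}\ge r_k$.

Every loaded link joins $A'$ in exactly one step. A link is a parent in at most one step, so by the fact above it has at most six guards.

*2) The slots.* Once all radii are set, extend the set $A'$ of step $(i,t)$ to an admissible slot $S$. Any link left unset by that step conflicts with $A'$, whatever radius it received later. So $S$ consists of links of $V_i$ and guards whose parents lie in $V_i$.

Fix $l\in A'$. By the same fact, at most six guards $k\in S$ have $|u_k-v_l|\le\sigma_k$. For any other guard $k$, with parent $\pi$, we have $|u_\pi-v_l|\le2|u_k-v_l|$, and hence $g_{kl}\le2^\gamma g_{\pi l}$. Therefore

$$\Phi_l(S)\le(1+6\cdot2^\gamma)\,\Phi_l(V_i)+6.\tag{9}$$

All of $V_{i+1}$ was set before this step, so $l\in V_j\setminus V_{j+1}$ for some $j\le i$. This gives $x_l\Phi_l(V_i)\le x_l\Phi_l(V_j)\le2\Gamma$. By (3) and (9), running $S$ for time $O(\Gamma)$ serves all of $A'$.

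There are $O(\tau\log n)$ steps, so the total time is $O(\log^4n)$. □

## IX. CONCLUSIONS AND FUTURE WORK

With equal powers and maximal slots, receiver exclusion has worst-case rate loss of order $n$, $n^{1/2}$ or $n^{1/3}$, up to logarithmic factors. The three cases correspond to radii that depend on the power, on the positions, or also on the load. The last upper bound is proved for bounded SNR and degree, in general position. For bounded SNR and degree, tuned discs around the senders remove the polynomial loss.

Three questions remain open. For arbitrary equal-power networks with fully tuned receiver radii, we place the exponent of the rate loss only between $1/3$ and $1/2$. For the networks of Theorem 4, we place the exponent of the utility loss only between $1/6$ and $1/3$. Finally, the radii and slots of Theorem 5 are computed centrally, and we do not know whether a distributed protocol can match them.

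## APPENDIX

*Proof of Lemma 2:* Since $T^*(x)=1$, it suffices to prove the bound with $x=y(S)$ for a slot $S$. We show that the links with a given value $h_l=h$ contribute $O(1)$.

If $h>n^{1/\gamma}/2$, there are at most $n$ terms, each at most $2^\gamma/n$.

Otherwise these links have $D_l<2h$. Tile the plane with squares of side $h$. Suppose $s\ge1$ of these links in $S$ have their receivers in one square. Each of their senders is within $4h$ of each of their receivers, so their rates sum to at most

$$\frac{s}{1+(s-1)(4h)^{-\gamma}}\le(4h)^\gamma.$$

The $i$-th ring around the square of $p$ has $8i$ squares, at distance at least $(i-1)h$ from $p$. The contribution is thus at most $4^\gamma\big(1+8\sum_{i\ge1}i^{1-\gamma}\big)$, which is finite because $\gamma>2$. □

*Proof of Lemma 3:* (a) Choose $h$ uniformly among its $O(\log n)$ values. Tile the plane with half-open squares of side $h/8$, and mark each independently with probability $1/2$. Put a link with $D_l\ge1$ and $h_l=h$ in $X$ if its sender's square is marked and the $3\times3$ block around its receiver's square is unmarked.

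That block contains the base disc of $l$, so the disc contains no sender of $X$. The block has diameter less than $h\le D_l$, so it does not contain $u_l$. Given $h=h_l$, the link is therefore chosen with probability $2^{-10}$.

(b) With positive probability, $O(\log^2n)$ independent copies of $X$ cover all the links, of which there are at most $dn$. Assign each link to one copy containing it. A link shares a node with at most $2d-2$ others, so greedy coloring splits each part into $2d-1$ sets of disjoint links. □

## REFERENCES

[1] P. Chaporkar, K. Kar, X. Luo, and S. Sarkar. Throughput and fairness guarantees through maximal scheduling in wireless networks. *IEEE Transactions on Information Theory*, 54(2), 2008.

[2] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

[3] A. Ganesan. Maximum interference degree and maximal scheduling under cumulative interference. arXiv:2612.40553.

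[4] O. Goussevskaia, Y. A. Oswald, and R. Wattenhofer. Complexity in geometric SINR. In *Proceedings MobiHoc*, 2007.

[5] M. M. Halldórsson and T. Tonoyan. How well can graphs represent wireless interference? In *Proceedings STOC*, 2015. arXiv:1411.1263.

[6] M. M. Halldórsson and T. Tonoyan. Effective wireless scheduling via hypergraph sketches. arXiv:1806.10964.

[7] A. Hasan and J. G. Andrews. The guard zone in wireless ad hoc networks. *IEEE Transactions on Wireless Communications*, 6(3), 2007.

[8] K.-H. Liu, L. Cai, and X. Shen. Exclusive-region based scheduling algorithms for UWB WPAN. *IEEE Transactions on Wireless Communications*, 7(3):933–942, 2008.

[9] T. Moscibroda, R. Wattenhofer, and Y. Weber. Protocol design beyond graph-based models. In *Proceedings HotNets*, 2006.

[10] B. Radunović and J.-Y. Le Boudec. Optimal power control, scheduling and routing in UWB networks. *IEEE Journal on Selected Areas in Communications*, 22(7), 2004.

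[11] A. Schrijver. *Theory of Linear and Integer Programming*, Chapter 19. Wiley, 1986.

[12] Y. Shi, Y. T. Hou, J. Liu, and S. Kompella. How to correctly use the protocol interference model for multi-hop wireless networks. In *Proceedings MobiHoc*, 2009.

[13] H. Zhang, X. Che, X. Liu, and X. Ju. Adaptive instantiation of the protocol interference model in wireless networked sensing and control. *ACM Transactions on Sensor Networks*, 10(2), 2014.
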